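# An anchored Mann–Ishikawa iteration with optimal residual rate for convex-valued Lipschitz pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an $L$-Lipschitz multi-valued pseudocontractive self-mapping, with closed bounded convex values, of a closed convex subset of a Hilbert space. Although $I-T$ need not be monotone, we construct an explicit iteration with $d(x_n,Tx_n)\le 80(L+1)R/n$, where we take $L\ge1$. We require either that $T$ has bounded range or that $Tp=\{p\}$ for one point $p$. The number $R$ bounds the distance from the starting point to the points of the range, or to $p$, respectively. Among span methods the order $1/n$ is optimal, and in the second case so is the dependence on $L\ge2$. The iterates converge strongly to the nearest fixed point if fixed points exist, all of them are endpoints, and either the values are compact or $I-T$ is demiclosed at zero. For strongly pseudocontractive mappings the unanchored iteration converges linearly, without any endpoint or compactness assumption.

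*2020 Mathematics Subject Classification.* 47H04, 47H09, 47H10, 47J26.

*Key words and phrases.* Multi-valued pseudocontractive mapping, Halpern iteration, Ishikawa iteration, endpoint condition, rate of convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $CB(C)$ for the family of nonempty closed bounded subsets of $C$, $CC(C)$ for its convex members, and $D$ for the Pompeiu–Hausdorff metric. A mapping $T:C\to CB(C)$ is *$L$-Lipschitz* if $D(Tx,Ty)\le L\|x-y\|$ for all $x,y\in C$. We always take $L\ge1$.

The mapping $T$ is *pseudocontractive* if, for all $x,y\in C$,

$$D^2(Tx,Ty)\le\|x-y\|^2+\|(x-v)-(y-w)\|^2\qquad\forall\, v\in Tx,\ w\in Ty. \tag{1.1}$$

It is *$k$-strictly pseudocontractive*, $0\le k<1$, if (1.1) holds with the last term multiplied by $k$. For $\mu\in(0,\frac12]$, we call $T$ *$\mu$-strongly pseudocontractive* if

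$$D^2(Tx,Ty)\le(1-2\mu)\|x-y\|^2+\|(x-v)-(y-w)\|^2\qquad\forall\, v\in Tx,\ w\in Ty. \tag{1.2}$$

For single-valued $T$, conditions (1.1) and (1.2) say that $I-T$ is monotone and $\mu$-strongly monotone, respectively.

We put $F(T)=\{x\in C:x\in Tx\}$ and call $d(x,Tx)$ the *residual* at $x$. A point $p$ with $Tp=\{p\}$ is an *endpoint*.

Chidume et al. [4] approximated fixed points of $k$-strictly pseudocontractive multi-valued mappings by a Krasnoselskii-type iteration. For $k=1$, Mann's iteration can fail even for single-valued Lipschitz mappings [5], and one usually turns to Ishikawa's two-step process [8]. Woldeamanual et al. [17] combined that process with Halpern's anchor [7] in the multi-valued setting.

In 2016, Meche, Sangago and Zegeye [11] added a monotone Lipschitz mapping $A:C\to H$ and studied

$$\begin{cases} z_n=P_C(x_n-\gamma_nAx_n),\qquad u_n=P_C(x_n-\gamma_nAz_n),\\ y_n=(1-\lambda_n)x_n+\lambda_nv_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)(a_nx_n+b_nw_n+c_nu_n),\end{cases} \tag{1.3}$$

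where $v_n\in Tx_n$, $w_n\in Ty_n$ and $\|v_n-w_n\|\le2D(Tx_n,Ty_n)$. Let $VI(C,A)$ be the solution set of the variational inequality for $A$, and let $\mathcal F=F(T)\cap VI(C,A)$. Their Theorem 3.3 gives $x_n\to P_{\mathcal F}u$ for Lipschitz pseudocontractive $T$ and suitable parameters. It assumes that $\mathcal F$ is nonempty, closed, convex and consists of endpoints, and that $I-T$ is demiclosed at zero. No rate is stated. For $\alpha_n$ of order $1/n$, summing their inequality (3.18) gives $O(n^{-1/2})$ for the smallest of the first $n$ residuals.

Anchoring has since been found to accelerate single-valued methods. Halpern's iteration has residual $O(1/n)$ for nonexpansive mappings [10, 15]. For monotone Lipschitz equations, Diakonikolas [6] obtained this rate up to a logarithm. Yoon and Ryu [19] removed the logarithm with an anchored extragradient method and proved a matching lower bound. Refinements and extensions appear in [2, 3, 9].

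In these works the explicitly evaluated operator is single-valued, and a set-valued term, if present, enters through its resolvent. Moreover, the whole operator is monotone, or at least cohypomonotone: $\langle a-b,x-y\rangle\ge-\rho\|a-b\|^2$ for all $(x,a),(y,b)$ in its graph. For $I-T$ this fails for every $\rho$ already when $T$ is the constant mapping onto a nondegenerate segment $[v,w]$. To see this, take $x=v$, $a=0$, $y=v+t(w-v)$, $b=y-w$, and let $t\uparrow1$.

Scheme (1.3) places an anchored extragradient step beside an anchored multi-valued Ishikawa step. Steps of the first kind can be accelerated, which suggests the following question.

**Question.** *Can the residual of a multi-valued Lipschitz pseudocontractive mapping be reduced as fast as that of a single-valued one?*

In this paper we answer this affirmatively for convex values. The obstacle is the choice of elements of the values. The single-valued proofs need the new value of $I-T$ to be monotonically related to the old value, and also close to the value at the intermediate point. Nadler's selection argument [13] provides either property, but not both together.

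We exploit the fact that (1.1) is required for *all* $v$ and $w$. With convex values, this forces $(I-T)y$ to be close to a translate of $(I-T)x$, with an error controlled by the slack in monotonicity (Lemma 2.3). If the slack is large, a Mann step suffices. If it is small, the first step reveals the translation vector accurately enough for an Ishikawa correction (Lemma 2.4). A single inner product test decides between the two cases.

## 2. Preliminaries

For a nonempty closed convex set $K\subset H$, the metric projection $P_K$ satisfies

$$\langle k-x,P_Kx-x\rangle\ge\|P_Kx-x\|^2\qquad\forall\,k\in K,\ x\in H. \tag{2.1}$$

If $T$ has values in $CC(C)$ and $v\in Tx$, then $\|v-P_{Ty}v\|\le D(Tx,Ty)$. We shall also use

$$\|a+b\|^2\le\frac1\theta\|a\|^2+\frac1{1-\theta}\|b\|^2,\qquad 0<\theta<1. \tag{2.2}$$

Recall that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup z$ and $d(x_n,Tx_n)\to0$ imply $z\in Tz$. For single-valued $T$, a *span method* started at $u$ generates $z_0=u$ and points

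$$z_j\in u+\operatorname{span}\{z_i-Tz_i:i<j\}.$$

The first two lemmas are known.

**Lemma 2.1.** [18] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\beta_n$, where $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup\beta_n\le0$. Then $a_n\to0$.*

**Lemma 2.2.** [19, Theorem 3] *Let $\ell>0$ and $N\ge0$. There is an affine mapping $G$ on $\mathbb R^{2N+4}$ with the following properties. Its linear part is skew-symmetric with norm at most $\ell$, and its zero set $Z$ is nonempty with $0\notin Z$. Whenever $z_0=0$ and $z_j\in\operatorname{span}\{Gz_i:i<j\}$, one has*

$$\|Gz_N\|\ge\frac{\ell\, d(0,Z)}{N+1}.$$

For $T:C\to CC(C)$ and $x,y\in C$, define

$$K(x,y)=\overline{\{(y-w)-(x-v):v\in Tx,\ w\in Ty\}},\qquad g(x,y)=P_{K(x,y)}0 .$$

The set $K(x,y)$ is closed and convex, so $g(x,y)$ is well defined. It is the translation vector mentioned above. It occurs only in the proofs and is never computed.

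**Lemma 2.3.** *Let $T:C\to CC(C)$ satisfy (1.2) with $\mu\in[0,\frac12]$, the case $\mu=0$ being (1.1). Let $v\in Tx$ and $w\in Ty$ satisfy $\|v-w\|\le D(Tx,Ty)$, and put $\delta=(y-w)-(x-v)$. Then*

$$\|\delta-g(x,y)\|^2\le\|\delta\|^2-\|g(x,y)\|^2\le2\langle\delta,y-x\rangle-2\mu\|y-x\|^2. \tag{2.3}$$

*In particular, if $p$ is an endpoint, then*

$$\langle y-w,y-p\rangle\ge0\qquad\forall\,y\in C,\ w\in Ty. \tag{2.4}$$

*Proof.* Write $g=g(x,y)$. Since $\delta\in K(x,y)$, (2.1) gives $\langle\delta,g\rangle\ge\|g\|^2$, which is the first inequality. Taking the infimum of the right side of (1.2) over all pairs of elements, we obtain

$$\|(y-x)-\delta\|^2=\|w-v\|^2\le D^2(Tx,Ty)\le(1-2\mu)\|y-x\|^2+\|g\|^2 .$$

Expanding the left side gives the second inequality. If $Tp=\{p\}$, every $w\in Ty$ satisfies $\|p-w\|\le D(Tp,Ty)$. Thus (2.4) follows by taking $x=v=p$. □

**Lemma 2.4.** *Let $T:C\to CC(C)$ be $L$-Lipschitz and pseudocontractive, and let $0<\gamma\le\frac1{20(L+1)}$. Let $x,y,v,w,\delta$ be as in Lemma 2.3, and suppose that*

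$$\langle\delta,y-x\rangle<2\gamma\|\delta\|^2. \tag{2.5}$$

*Put $q=\delta/(1+\gamma)$ and assume that $z=y-\gamma q\in C$. Let $v'\in Tz$ satisfy $\|v-v'\|\le D(Tx,Tz)$, and put $\Delta=(z-v')-(x-v)$. Then*

$$\|\Delta-q\|^2\le\tfrac12\|q\|^2+8\langle\Delta,z-x\rangle .$$

*Proof.* Note that $\gamma\le\frac1{40}$. Put $g=g(x,z)$, $a=\|g(x,y)\|$ and $\eta=\|\delta\|/20$. Both $a$ and $\eta$ lie in $[0,\|\delta\|]$. We have

$$D\big(K(x,y),K(x,z)\big)\le\|y-z\|+D(Ty,Tz)\le(L+1)\gamma\|q\|\le\eta .$$

Consequently $\|g\|=a+t$ with $|t|\le\eta$, and there is $k\in K(x,z)$ with $\|k-\delta\|\le\eta$. By (2.1),

$$\langle\delta,g\rangle\ge\langle k,g\rangle-\eta\|g\|\ge\|g\|^2-\eta\|g\| .$$

It follows that

$$\begin{aligned}\|\delta-g\|^2&\le\|\delta\|^2-\|g\|^2+2\eta\|g\|\\&=\|\delta\|^2-a^2+2\eta a+2t(\eta-a)-t^2\\&\le\|\delta\|^2-a^2+4\eta\|\delta\| .\end{aligned}$$

By (2.3) and (2.5), $\|\delta\|^2-a^2\le4\gamma\|\delta\|^2\le\frac1{10}\|\delta\|^2$. Hence $\|\delta-g\|^2\le\frac3{10}\|\delta\|^2$, and

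$$\|q-g\|\le\|\delta-g\|+\gamma\|q\|\le\Big(\tfrac{41}{40}\sqrt{\tfrac3{10}}+\tfrac1{40}\Big)\|q\|\le\tfrac35\|q\| .$$

Lemma 2.3, applied to $x$ and $z$, gives $\|\Delta-g\|^2\le2\langle\Delta,z-x\rangle$. Using (2.2) with $\theta=\frac34$, we conclude that

$$\|\Delta-q\|^2\le\tfrac43\|g-q\|^2+4\|\Delta-g\|^2\le\tfrac{12}{25}\|q\|^2+8\langle\Delta,z-x\rangle .\qquad\square$$

The next lemma adapts Minty's classical argument [12]. It is not needed for the rates.

**Lemma 2.5.** *Let $T:C\to CC(C)$ be $L$-Lipschitz and pseudocontractive.*

(i) *If every fixed point is an endpoint, then $F(T)$ is closed and convex.*

(ii) *If the values of $T$ are compact, then $I-T$ is demiclosed at zero.*

*Proof.* We first show that $z\in C$ is a fixed point whenever

$$\text{for each }y\in C\text{ there is }w\in Ty\text{ with }\langle y-w,y-z\rangle\ge0. \tag{2.6}$$

Put $c=P_{Tz}z-z$ and $y=z+tc$, where $0<t<1/(L+1)$. Take $w$ from (2.6) and let $w'=P_{Tz}w$. Then $\|w'-w\|\le Lt\|c\|$, and (2.1) gives

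$$0\le\langle y-w,c\rangle=t\|c\|^2-\langle w'-z,c\rangle+\langle w'-w,c\rangle\le(t-1+Lt)\|c\|^2 .$$

Thus $c=0$.

(i) The residual is continuous, so $F(T)$ is closed. Inequality (2.4) is affine in $p$, so every convex combination of endpoints satisfies (2.6).

(ii) Let $x_n\rightharpoonup z$, $v_n\in Tx_n$ and $x_n-v_n\to0$. Fix $y\in C$ and put $w_n=P_{Ty}v_n$. By (2.3),

$$\langle(y-w_n)-(x_n-v_n),y-x_n\rangle\ge0 .$$

A subsequence of $\{w_n\}$ converges strongly to some $w\in Ty$. Passing to the limit gives (2.6). □

## 3. Main result

Let $T:C\to CC(C)$ be $L$-Lipschitz and pseudocontractive. Fix

$$0<\gamma\le\frac1{20(L+1)},\qquad\{\alpha_n\}\subset[0,\tfrac12].$$

Starting from $x_1=u\in C$ and any $v_1\in Tu$, define

$$\begin{cases}\bar x_n=\alpha_nu+(1-\alpha_n)x_n,\\ y_n=\bar x_n+\gamma(v_n-x_n),\qquad w_n=P_{Ty_n}v_n,\\ \delta_n=(y_n-w_n)-(x_n-v_n),\\[2pt] x_{n+1}=\begin{cases}y_n,&\text{if }\langle\delta_n,y_n-x_n\rangle\ge2\gamma\|\delta_n\|^2,\\[2pt] \dfrac{\bar x_n+\gamma w_n}{1+\gamma},&\text{otherwise},\end{cases}\\ v_{n+1}=P_{Tx_{n+1}}v_n.\end{cases} \tag{3.1}$$

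The points $y_n$ and $x_{n+1}$ are convex combinations of points of $C$, so the scheme is well defined. Each step uses at most two projections onto values of $T$. Observe that both project the same point $v_n$.

We use the notation

$$r_n=x_n-v_n,\qquad m_n=\langle r_{n+1}-r_n,x_{n+1}-x_n\rangle,\qquad e_n=r_{n+1}-r_n-q_n,$$

where $q_n=0$ in the first case of (3.1) and $q_n=\delta_n/(1+\gamma)$ in the second.

**Lemma 3.1.** *For every $n\ge1$ we have $m_n\ge0$ and*

$$x_{n+1}=\bar x_n-\gamma(r_n+q_n), \tag{3.2}$$

$$\|e_n\|^2\le\frac12\|q_n\|^2+\frac{m_n}{2\gamma}. \tag{3.3}$$

*Proof.* Lemma 2.3 gives $m_n\ge0$. In the first case, (3.2) is the definition of $y_n$. Moreover $v_{n+1}=w_n$ and $e_n=\delta_n$, so (3.3) is the test in (3.1).

In the second case, $\bar x_n=y_n+\gamma r_n$ and $w_n=y_n-r_n-\delta_n$ give $x_{n+1}=y_n-\gamma q_n$. This is (3.2). Lemma 2.4 now yields (3.3), because $8\le1/(2\gamma)$. □

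Inequality (3.3) is a relative error condition in the spirit of Solodov and Svaiter [16]. We combine it with a potential of the form used in [6, 9, 19].

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $T:C\to CC(C)$ be an $L$-Lipschitz pseudocontractive mapping. Let $u\in C$, and assume one of the following:*

(a) *$\|v-u\|\le R$ for all $x\in C$ and $v\in Tx$;*

(b) *$T$ has an endpoint $p$, and $R=\|u-p\|$.*

*Let $\{x_n\}$ be generated by (3.1) with $0<\gamma\le\frac1{20(L+1)}$ and $\alpha_n=\frac1{n+1}$. Then*

$$d(x_n,Tx_n)\le\|x_n-v_n\|\le\frac{4R}{\gamma n}\qquad\forall\,n\ge1. \tag{3.4}$$

*For the largest admissible $\gamma$, the right side equals $80(L+1)R/n$. In case* (b) *we also have $\|x_n-p\|\le8R$ for all $n$.*

*Proof.* Define

$$V_n=\gamma^2n^2\|r_n\|^2+2\gamma n\langle r_n,x_n-u\rangle,\qquad s_n=\gamma n\|r_n\| .$$

**Step 1. The change of the potential.** Put $h=x_{n+1}-x_n$ and $Q=(n+1)(r_n+q_n)$. From (3.2),

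$$(n+1)h=-(x_n-u)-\gamma Q,\qquad nh=-(x_{n+1}-u)-\gamma Q .$$

Therefore

$$\begin{aligned}n(n+1)m_n={}&-(n+1)\langle r_{n+1},x_{n+1}-u\rangle+n\langle r_n,x_n-u\rangle\\&-\gamma\langle(n+1)r_{n+1}-nr_n,Q\rangle .\end{aligned}$$

Multiplying by $2\gamma$ and completing squares, we get

$$\begin{aligned}V_{n+1}-V_n&=\gamma^2\|(n+1)r_{n+1}-Q\|^2-\gamma^2\|nr_n-Q\|^2-2\gamma n(n+1)m_n\\&=\gamma^2(n+1)^2\|e_n\|^2-\gamma^2\|(n+1)q_n+r_n\|^2-2\gamma n(n+1)m_n .\end{aligned}$$

Let $\theta\in[\frac12,1)$. By (2.2),

$$\|(n+1)q_n+r_n\|^2\ge\theta(n+1)^2\|q_n\|^2-\frac\theta{1-\theta}\|r_n\|^2 .$$

Also $2n(n+1)\ge\theta(n+1)^2$, and (3.3) says that $\|q_n\|^2+m_n/\gamma\ge2\|e_n\|^2$. Since $m_n\ge0$, it follows that

$$V_{n+1}\le V_n-(2\theta-1)\gamma^2(n+1)^2\|e_n\|^2+\frac\theta{1-\theta}\,\frac{s_n^2}{n^2}. \tag{3.5}$$

**Step 2. A lower bound for the potential.** In case (a), induction shows that $\|x_n-u\|\le R$, and clearly $\|r_1\|\le R$. In case (b), (2.4) gives $\langle r_n,x_n-u\rangle\ge\langle r_n,p-u\rangle$, while

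$$\|r_1\|\le\|u-p\|+D(Tp,Tu)\le(L+1)R .$$

Thus in both cases

$$V_n\ge s_n^2-2Rs_n=(s_n-R)^2-R^2,\qquad V_1=s_1^2,\qquad s_1\le\frac R{20}. \tag{3.6}$$

**Step 3. The rate.** Summing (3.5) with $\theta=\frac12$ and using (3.6), we obtain

$$(s_n-R)^2\le R^2+s_1^2+\sum_{j=1}^{n-1}\frac{s_j^2}{j^2}.$$

For $n=2$ the right side is at most $1.005R^2$, so $s_2\le2.1R$. Let $n\ge3$, and suppose that $s_j\le4R$ for all $j<n$. Since $\sum_{j\ge3}j^{-2}<0.4$,

$$\sum_{j=1}^{n-1}\frac{s_j^2}{j^2}\le(0.0025+1.1025+6.4)R^2\le7.6R^2. \tag{3.7}$$

Hence $(s_n-R)^2\le9R^2$, and so $s_n\le4R$. By induction, (3.4) and (3.7) hold for all $n$.

**Step 4. The distance to an endpoint.** Summing (3.5) with $\theta=\frac34$ and using (3.6) and (3.7), we find

$$\sum_{n\ge1}\gamma^2(n+1)^2\|e_n\|^2\le2\big(s_1^2+R^2+3\cdot7.6R^2\big)\le49R^2 .$$

The points $\tilde u_n=u+\gamma(n+1)e_n$ therefore satisfy

$$\|\tilde u_n-u\|\le7R,\qquad\tilde u_n\to u. \tag{3.8}$$

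Equation (3.2) can be rewritten as

$$x_{n+1}+\gamma r_{n+1}=\alpha_n\tilde u_n+(1-\alpha_n)x_n .$$

In case (b), subtract $p$, take the inner product with $x_{n+1}-p$ and use (2.4). This gives

$$\|x_{n+1}-p\|^2\le\big\langle\alpha_n(\tilde u_n-p)+(1-\alpha_n)(x_n-p),\,x_{n+1}-p\big\rangle. \tag{3.9}$$

Thus $\|x_{n+1}-p\|\le8\alpha_nR+(1-\alpha_n)\|x_n-p\|$, and the last assertion follows by induction. □

Step 4 exhibits (3.1) as a perturbed implicit Halpern iteration. Yoon and Ryu [20] used a comparison of this kind to prove convergence of single-valued anchored methods. Here it gives the following result.

**Theorem 3.2.** *Let $T:C\to CC(C)$ be an $L$-Lipschitz pseudocontractive mapping. Assume that $F(T)\ne\emptyset$, that every fixed point is an endpoint, and that either $T$ has compact values or $I-T$ is demiclosed at zero. Let $\{x_n\}$ be generated by (3.1) with the parameters of Theorem 3.1. Then $x_n\to P_{F(T)}u$ strongly, and*

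$$d(x_n,Tx_n)\le\frac{4\,d(u,F(T))}{\gamma n}.$$

*Proof.* By Lemma 2.5, $p=P_{F(T)}u$ is well defined and $I-T$ is demiclosed at zero. Theorem 3.1(b) gives the estimate and the boundedness of $\{x_n\}$. Every weak cluster point $z$ therefore belongs to $F(T)$, and so $\langle u-p,z-p\rangle\le0$. Together with (3.8), this yields

$$\limsup_{n\to\infty}\langle\tilde u_n-p,x_{n+1}-p\rangle\le0 .$$

From (3.9) and $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$, we get

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+2\alpha_n\langle\tilde u_n-p,x_{n+1}-p\rangle .$$

Lemma 2.1 completes the proof. □

When $T$ is strongly pseudocontractive, the anchor can be dropped. The number of steps needed to halve the residual bound is then of order $(L+1)/\mu$.

**Theorem 3.3.** *Let $T:C\to CC(C)$ be $L$-Lipschitz and $\mu$-strongly pseudocontractive. Let $\{x_n\}$ be generated by (3.1) with $0<\gamma\le\frac1{20(L+1)}$ and $\alpha_n=0$. Then $\{x_n\}$ converges strongly to some $p\in F(T)$, and*

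$$\|x_n-v_n\|\le(1-\mu\gamma)^{(n-1)/2}\|x_1-v_1\|,\qquad\|x_n-p\|\le\frac6\mu\|x_n-v_n\| .$$

*Proof.* By (3.2), $x_{n+1}-x_n=-\gamma(r_n+q_n)$. Hence Lemma 2.3 gives $m_n\ge\mu\gamma^2\|r_n+q_n\|^2$. Expanding both squares around $r_n+q_n$ and using (3.3), we obtain

$$\begin{aligned}\|r_{n+1}\|^2-\|r_n\|^2&=\|e_n\|^2-\|q_n\|^2-\frac{2m_n}\gamma\\&\le-\tfrac12\|q_n\|^2-\tfrac32\mu\gamma\|r_n+q_n\|^2 .\end{aligned} \tag{3.10}$$

By (2.2), $\|r_n\|^2\le\frac32\|r_n+q_n\|^2+3\|q_n\|^2$. Since $3\mu\gamma\le\frac12$, it follows that

$$\|r_{n+1}\|^2\le(1-\mu\gamma)\|r_n\|^2 .$$

Inequality (3.10) also gives $\|q_n\|^2\le2\|r_n\|^2$, so $\|x_{n+1}-x_n\|\le3\gamma\|r_n\|$. Therefore

$$\sum_{j\ge n}\|x_{j+1}-x_j\|\le\frac{3\gamma\|r_n\|}{1-\sqrt{1-\mu\gamma}}\le\frac6\mu\|r_n\| .$$

Thus $\{x_n\}$ converges to some $p\in C$ with the stated estimate. Continuity of the residual gives $p\in Tp$. □

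On a bounded domain, condition (a) of Theorem 3.1 always holds. Together with Lemma 2.5(ii), this gives the following corollary.

**Corollary 3.1.** *Let $C$ be bounded, and let $T:C\to CC(C)$ be $L$-Lipschitz and pseudocontractive. With $\gamma=\frac1{20(L+1)}$ and $\alpha_n=\frac1{n+1}$, the sequence (3.1) satisfies*

$$d(x_n,Tx_n)\le\frac{80(L+1)\operatorname{diam}C}{n}.$$

*If the values are compact, every weak cluster point of $\{x_n\}$ is a fixed point.*

Theorem 3.1(b) needs only one endpoint, so it also applies to the common solution problem of [11].

**Corollary 3.2.** *Assume the hypotheses of* [11, Theorem 3.3], *and suppose in addition that $T$ has convex values. Denote the sequence (1.3) by $\{\xi_n\}$. Let $\hat x_n$ be the $n$-th term of (3.1), run with anchor $\xi_n$ and the parameters of Theorem 3.1. Then each $\hat x_n$ is obtained in $O(n)$ steps, and*

$$\hat x_n\to P_{\mathcal F}u\ \text{ strongly},\qquad d(\hat x_n,T\hat x_n)=o(1/n).$$

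*Proof.* By that theorem, $\xi_n$ converges strongly to the endpoint $p=P_{\mathcal F}u$. Theorem 3.1(b) gives $\|\hat x_n-p\|\le8\|\xi_n-p\|$ and $n\,d(\hat x_n,T\hat x_n)\le4\gamma^{-1}\|\xi_n-p\|$. □

**Example 3.1.** Let $U$ be the closed unit disc in $\mathbb R^2$, $P$ the projection onto $\frac12U$, $S=I-P$, and $J$ a rotation through a right angle. The mapping $f=2P-I+J$ is the example of Chidume and Mutangadura [5]. It is $2$-Lipschitz, maps $U$ into itself, and has $0$ as its only fixed point. On $C=U\times[-1,1]^2$ define

$$T(\xi,s,t)=\{f\xi\}\times\big[-1,\,1-2\|S\xi\|\big]\times\{|s|\}.$$

Since $I-f=2S-J$ and $S$ is firmly nonexpansive,

$$\|f\xi-f\xi'\|^2+4\|S\xi-S\xi'\|^2\le\|\xi-\xi'\|^2+\|(I-f)\xi-(I-f)\xi'\|^2 .$$

The quantity $D^2(T(\xi,s,t),T(\xi',s',t'))$ is at most the left side plus $|s-s'|^2$. Hence $T$ is pseudocontractive and $3$-Lipschitz, and Corollary 3.1 applies.

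This mapping has no endpoints, and $F(T)=\{(0,s,|s|):|s|\le1\}$ is not convex. Since $f=I+J$ near $0$, it is not $k$-strictly pseudocontractive for any $k<1$, and no mapping $(1-\lambda)I+\lambda T$ with $0<\lambda\le1$ is nonexpansive.

**Remark 3.1 (Optimality).** Known single-valued lower bounds match Theorem 3.1. For single-valued $T$, (3.2) shows that $x_1,y_1,x_2,y_2,\dots$ is a span method, with $x_n=z_{2n-2}$.

For case (b), let $L\ge2$ and take $G$ from Lemma 2.2 with $\ell=\sqrt{L^2-1}$. Then $T=I-G$ is $L$-Lipschitz and pseudocontractive. With $u=0$ and $R=d(0,F(T))$, every span method satisfies

$$\|z_N-Tz_N\|\ge\frac{\sqrt{L^2-1}\,R}{N+1}\ge\frac{(L+1)R}{\sqrt3\,(N+1)} .$$

Thus the bound $80(L+1)R/n$ is optimal up to an absolute constant.

For case (a), use the shift example (compare Park and Ryu [14])

$$T(t_1,\dots,t_{N+1})=(1-t_{N+1},t_1,\dots,t_N)$$

on $[0,1]^{N+1}$, with $u=0$ and $R=\sqrt{N+1}$. For any span method, the last coordinate of $z_N$ vanishes. The coordinates of $Tz_N-z_N$ then sum to $1$, so $\|z_N-Tz_N\|\ge R/(N+1)$. The order $1/n$ is therefore optimal here too. We do not claim that the dependence on $L$ is optimal in case (a).

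**Remark 3.2.** The projections in (3.1) may be replaced by any $w_n\in Ty_n$ and $v_{n+1}\in Tx_{n+1}$ with

$$\|v_n-w_n\|\le D(Tx_n,Ty_n),\qquad\|v_n-v_{n+1}\|\le D(Tx_n,Tx_{n+1}),$$

provided that $v_{n+1}=w_n$ in the first case of (3.1). The proofs use nothing else about them.

**Remark 3.3.** Theorem 3.1 carries the accelerated rate of [9, 19] over to a class of set-valued operators that need not be monotone or cohypomonotone, without using resolvents. For convex-valued pseudocontractive mappings, it replaces the best-iterate order $n^{-1/2}$ obtainable from [11] by the last-iterate order $n^{-1}$. It needs neither demiclosedness nor convexity of $F(T)$, and in case (a) it needs no endpoint.

The closest relative of Theorem 3.3 known to us is due to Beyn and Rieger [1, Proposition 5]. They treat the wider class of relaxed one-sided Lipschitz mappings in $\mathbb R^d$ and prove linear convergence when the Lipschitz constant is less than twice the one-sided modulus. Under (1.2), Theorem 3.3 allows any ratio of the constants and any Hilbert space.

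Our proofs use the convexity of the values and the full two-point condition (1.1). We make no claim for nonconvex values, for mappings that are only hemicontractive-type, or about a rate for the variational inequality in Corollary 3.2.
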